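\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[hidelinks]{hyperref}

\newcommand{\payoff}[2]{\pi_{#1,#2}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\producer}{\mathcal{P}}
\newcommand{\scrounger}{\mathcal{S}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{A Short Proof that More Food can Lower Consumption \\ in a Producer-Scrounger Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Animals that can feed on each other's finds may eat less, at equilibrium, when food becomes more plentiful. Vacus and Korman proved this for their Foraging game. With three animals and a finder's share $s<1/2$, the equilibrium payoff declines over an interval of food levels. With two animals and $s<1$, it drops at a single level. We give a short, self-contained proof of their full theorem. It rests on two facts: sharing conserves food, and in groups of two or three the gain from producing is an affine function of the number of other producers. The proof yields the equilibrium in closed form, and shows that for three animals the decline occurs exactly when $s<2/3$. Separate short arguments establish the decline for $n\geq 3$ animals when $s<1/(n-1)^2$, and for four animals exactly when $s<5/9$. We also extend the same authors' theorem on workers in a company (exponential utility, specific production parameters, a suitable cost) from two workers to any number $n\geq 2$.
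\end{abstract}

\subsection*{}

\noindent Since Braess's example of a road whose opening slows every driver down \cite{braess}, it has been understood that better conditions can lead to a worse equilibrium. Vacus and Korman \cite{VK,VKjournal} found an effect of this kind in group foraging. Their setting is a \emph{Producer-Scrounger (PS)} game, in which each animal either searches hard for food or relies partly on what others find \cite{vickery,giraldeau}. They showed that adding easily accessible food can encourage so much scrounging that the expected intake falls, and named this the \emph{Reverse-Correlation} phenomenon.

Their main theorem \cite[Theorem 2]{VK} concerns groups of two and three animals. Its proof, the only earlier one known to us, begins by evaluating two binomial expectations for a general group size. The expected payoffs of the two strategies are then compared through a rational function. That function is extended to an endpoint by a Taylor expansion, and shown to be monotone through a chain of four auxiliary functions. Finally, the inverse function theorem and a comparison of two extreme equilibria show that the payoff must decline somewhere between them.\footnote{Statement numbers and comparisons refer to the arXiv version \cite{VK}. We have not seen the supplementary material of the journal version \cite{VKjournal}.}

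The proof given here needs none of these steps. We subtract the two payoffs \emph{before} averaging over the other animals, following the ``gains from switching'' viewpoint of Pe\~na, Lehmann and N\"oldeke \cite{PLN} (see also \cite{bach}). Their general theory counts equilibria using Bernstein polynomials. In the present game the gains form an arithmetic progression, so linearity of expectation is enough, and it also locates the equilibrium. We then read off the payoff from the fact that all food found is eaten. This fact is noted in the Discussion of \cite{VK}, where it relates total production to payoff, but it is not used there to compute the payoff.

\subsection*{Results}

Both games below are those of \cite{VK}. Each has a parameter $\gamma$ measuring individual production capacity. We write $p_\star(\gamma)$ for the probability of producing at the evolutionarily stable strategy (ESS), and $\pi_\star(\gamma)$ for the resulting payoff (see Methods).

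\paragraph{The Foraging game.}
There are $n\geq 2$ animals. A scrounger finds $\gamma\geq 0$ calories and a producer finds $1+\gamma$. The finder keeps a fraction $s\in[0,1)$, and the rest is divided evenly among the finder and the scroungers. Let
\[
    b=(1-s)(1+\gamma)
\]
be the amount that a producer puts up for division. In a group with $k$ producers, every producer hands $b/(1+n-k)$ to every scrounger, while exchanges among scroungers cancel. The payoffs \cite[Eq.~(1)]{VK} can therefore be written as
\begin{equation}\label{eq:payoffs}
    \pi_\producer^{(k)} = 1+\gamma-\frac{(n-k)\,b}{1+n-k},
    \qquad
    \pi_\scrounger^{(k)} = \gamma+\frac{k\,b}{1+n-k}.
\end{equation}

Conservation of food gives $\pi_\star=\gamma+p_\star$. For three animals, the gain from producing rather than scrounging is $1-4b/6$, $1-5b/6$ or $1-6b/6$, according to whether zero, one or two of the others produce. Hence $p_\star=3/b-2$ whenever this number lies in $[0,1]$, and in that range
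\[
    \pi_\star(\gamma)=\gamma+\frac{3}{(1-s)(1+\gamma)}-2.
\]
At the start of the range the slope is $3s-2$, which is negative for $s<2/3$. For two animals the gain is the constant $1-b/2$, so both abandon producing when $b$ passes $2$, and the payoff drops by one calorie. This is the whole argument, and the details are in the Supplementary Information (SI, Theorem~\ref{thm:foraging}).

Conservation of food is also useful in larger groups. For every $n\geq 3$, it leads to a necessary and sufficient condition for the phenomenon (SI, Theorem~\ref{thm:large}). The condition holds whenever $s<1/(n-1)^2$. For $n=4$, the case simulated in \cite{VK}, it holds exactly when $s<5/9$.

\paragraph{The Company game.}
We use the parameters of \cite[Theorem 15]{VK}, but allow $n\geq 2$ workers. Each worker succeeds independently with probability $1/2$. The quality $q_i$ of worker $i$'s product is $\gamma$ for a successful producer, $\gamma/2$ for a successful scrounger, and $0$ after a failure. For a weight $s\in[1/n,1)$, the salary and payoff of worker $i$ are
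\begin{equation}\label{eq:company}
    \sigma_i = s\,q_i+\frac{1-s}{n-1}\sum_{j\neq i}q_j,
    \qquad
    \pi_i = 1-e^{-2\sigma_i}-c_i,
\end{equation}
where $c_i=c>0$ for a producer and $c_i=0$ for a scrounger. Vacus and Korman proved that for $n=2$ some cost $c$ yields the Reverse-Correlation phenomenon. We prove this for every $n\geq 2$ (SI, Theorem~\ref{thm:company}). The other workers enter the expected payoff only through one factor, whose value at a mixed equilibrium is fixed by indifference.

\subsection*{Discussion}

The identity $\pi_\star=\gamma+p_\star$ says what the paradox requires in the Foraging game: the probability of producing must fall faster than $\gamma$ rises. For three animals and $s<2/3$, the payoff declines exactly on the interval
\[
    \frac{s}{1-s}\;\leq\;\gamma\;\leq\;\min\left\{\frac{3}{2(1-s)},\ \sqrt{\frac{3}{1-s}}\right\}-1 .
\]
The earlier bound $s<1/2$ comes from asking for a net loss across the entire transition from all producers to all scroungers, whereas a loss over part of the transition suffices.

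Part of the length of the original proof is due to its lemmas covering every group size. That generality is retained here at little cost. Lemma~\ref{lem:gain} expresses the gain through a polynomial with positive coefficients, which makes its monotonicity evident. For $n\geq 4$, the resulting existence statement goes beyond the sufficient condition of \cite[Lemma 10]{VK}, which would require both $s<1/3$ and $s>1/3$.

\subsection*{Methods}

Let $\payoff{q}{p}$ be the expected payoff of a player who produces with probability $q$ while each of the others produces independently with probability $p$. As in \cite{VK}, following Maynard Smith \cite{smith}, a strategy $p_\star\in[0,1]$ is an \emph{ESS} if each $q\in[0,1]\setminus\{p_\star\}$ satisfies one of the following:
\begin{itemize}
    \item[(i)] $\payoff{p_\star}{p_\star}>\payoff{q}{p_\star}$;
    \item[(ii)] $\payoff{p_\star}{p_\star}=\payoff{q}{p_\star}$ and $\payoff{p_\star}{q}>\payoff{q}{q}$.
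\end{itemize}
When the ESS is unique, we set $\pi_\star=\payoff{p_\star}{p_\star}$. The \emph{Reverse-Correlation phenomenon} occurs if $\pi_\star(\gamma)$ is strictly decreasing on some interval $[\gamma_{\min},\gamma_{\max}]$ with $0<\gamma_{\min}<\gamma_{\max}$. The \emph{total production} in the Foraging game is the expected amount of food found by the group.

The \emph{gain function} is the polynomial $\Delta(p)=\payoff{1}{p}-\payoff{0}{p}$. Since $\payoff{q}{p}$ is affine in $q$,
\begin{equation}\label{eq:switch}
    \payoff{r}{p}-\payoff{q}{p}=(r-q)\,\Delta(p) \qquad\text{for all } p,q,r\in[0,1].
\end{equation}

\begin{thebibliography}{10}

\bibitem{braess}
D.~Braess. \"Uber ein Paradoxon aus der Verkehrsplanung. \emph{Unternehmensforschung}, 12:258--268, 1968.

\bibitem{VK}
R.~Vacus and A.~Korman. Enhanced food availability can deteriorate fitness through excessive scrounging. arXiv:2307.04920, 2023.

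\bibitem{VKjournal}
R.~Vacus and A.~Korman. Abundant resources can trigger reduced consumption: Unveiling the paradox of excessive scrounging. \emph{Proceedings of the National Academy of Sciences}, 2024. doi:10.1073/pnas.2322955121.

\bibitem{vickery}
W.~L. Vickery, L.-A. Giraldeau, J.~J. Templeton, D.~L. Kramer, and C.~A. Chapman. Producers, scroungers, and group foraging. \emph{The American Naturalist}, 137(6):847--863, 1991.

\bibitem{giraldeau}
L.-A. Giraldeau and T.~Caraco. \emph{Social Foraging Theory}. Princeton University Press, 2000.

\bibitem{PLN}
J.~Pe\~na, L.~Lehmann, and G.~N\"oldeke. Gains from switching and evolutionary stability in multi-player matrix games. \emph{Journal of Theoretical Biology}, 346:23--33, 2014. arXiv:1310.0498.

\bibitem{bach}
L.~A. Bach, T.~Helvik, and F.~B. Christiansen. The evolution of $n$-player cooperation: threshold games and ESS bifurcations. \emph{Journal of Theoretical Biology}, 238:426--434, 2006.

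\bibitem{smith}
J.~Maynard Smith. \emph{Evolution and the Theory of Games}. Cambridge University Press, 1982.

\bibitem{HS}
J.~Hofbauer and K.~Sigmund. \emph{Evolutionary Games and Population Dynamics}. Cambridge University Press, 1998.

\bibitem{chao}
M.~T. Chao and W.~E. Strawderman. Negative moments of positive random variables. \emph{Journal of the American Statistical Association}, 67:429--431, 1972.

\end{thebibliography}

\clearpage

\centerline{\huge Supplementary Information}
\vspace{20pt}

\section{Uniqueness of ESS}

We use a form of the standard superiority test for an ESS (see \cite{HS}, and compare \cite[Lemma 1]{VK}). This form treats pure and mixed equilibria together.

\begin{lemma}\label{lem:ESS}
Let $p_\star\in[0,1]$. If $(p_\star-q)\,\Delta(q)>0$ for every $q\in[0,1]\setminus\{p_\star\}$, then $p_\star$ is the unique ESS.
\end{lemma}
\begin{proof}
Fix $q\neq p_\star$. By \eqref{eq:switch}, $\payoff{p_\star}{q}>\payoff{q}{q}$, so $q$ is not an ESS. For $r$ strictly between $q$ and $p_\star$, the hypothesis at $r$ gives $(p_\star-q)\,\Delta(r)>0$. Letting $r\to p_\star$ yields $\payoff{p_\star}{p_\star}\geq\payoff{q}{p_\star}$. The two payoff inequalities together give (i) or (ii).
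\end{proof}

\section{Analysis of the Foraging game}

The following statement contains \cite[Theorem 2]{VK}, with the bound $s<1/2$ replaced by the exact threshold.

\begin{theorem}\label{thm:foraging}
In the Foraging game, let $\gamma\geq 0$ and $0\leq s<1$.
\begin{itemize}
    \item Let $n=3$. Every $\gamma$ admits a unique ESS. If $s<2/3$, then $\pi_\star(\gamma)$ and the total production at the ESS are strictly decreasing on some interval $[\gamma_{\min},\gamma_{\max}]$ with $0<\gamma_{\min}<\gamma_{\max}$. If $s\geq 2/3$, both are strictly increasing on $[0,\infty)$.
    \item Let $n=2$ and $\gamma_s=\frac{1+s}{1-s}$. Every $\gamma\neq\gamma_s$ admits a unique ESS. The payoff $\pi_\star$ is strictly increasing on $[0,\gamma_s)$ and on $(\gamma_s,\infty)$, yet $\pi_\star(\gamma_s-\epsilon)>\pi_\star(\gamma_s+\epsilon)$ whenever $0<\epsilon<1/2$.
\end{itemize}
\end{theorem}

\subsection{Proof of Theorem \ref{thm:foraging}}

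With $k$ producers, the transfers in \eqref{eq:payoffs} cancel, so the $n$ payoffs add up to $n\gamma+k$, the food found. If everyone produces with probability $p$, then $\bbE(k)=np$, and by symmetry
\begin{equation}\label{eq:conservation}
    \payoff{p}{p}=\gamma+p .
\end{equation}
The total production is $n$ times this amount, so it suffices to study the payoff.

Fix an animal, and let $j$ be the number of producers among the others. Eq.~\eqref{eq:payoffs} gives:
\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{l|cc|ccc}
 & \multicolumn{2}{c|}{n=2} & \multicolumn{3}{c}{n=3}\\
 & j=0 & j=1 & j=0 & j=1 & j=2\\ \hline
\text{produce: }\pi_\producer^{(j+1)} & 1+\gamma-b/2 & 1+\gamma & 1+\gamma-2b/3 & 1+\gamma-b/2 & 1+\gamma\\
\text{scrounge: }\pi_\scrounger^{(j)} & \gamma & \gamma+b/2 & \gamma & \gamma+b/3 & \gamma+b\\ \hline
\text{gain} & 1-b/2 & 1-b/2 & 1-4b/6 & 1-5b/6 & 1-6b/6
\end{array}
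\]

\paragraph{Three animals.}
The gain is $1-(4+j)b/6$ and $\bbE(j)=2p$, so
\[
    \Delta(p)=1-\frac{(2+p)\,b}{3}=\frac b3\,(z-p),\qquad\text{where } z=\frac3b-2 .
\]
Let $p_\star$ be the point of $[0,1]$ nearest to $z$. For any other $q\in[0,1]$ we have $(p_\star-q)(z-q)>0$, so $p_\star$ is the unique ESS by Lemma~\ref{lem:ESS}. By \eqref{eq:conservation},
\[
    \pi_\star(\gamma)=
    \begin{cases}
        \gamma+1 & \text{if } b\leq 1,\\
        \gamma+3/b-2 & \text{if } 1\leq b\leq 3/2,\\
        \gamma & \text{if } b\geq 3/2.
    \end{cases}
\]
This function is continuous. For $1<b<3/2$, its derivative in $\gamma$ is $1-3(1-s)/b^2$. If $s<2/3$, the derivative is negative for all $b$ slightly larger than $1$. These values of $b$ correspond to an interval of values $\gamma\geq b-1>0$, as required. If $s\geq 2/3$, the derivative is positive throughout $1<b<3/2$, so $\pi_\star$ is strictly increasing.

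\paragraph{Two animals.}
Here $\Delta$ is the constant $1-b/2$, which is positive for $\gamma<\gamma_s$ and negative for $\gamma>\gamma_s$. By Lemma~\ref{lem:ESS}, the unique ESS is $p_\star=1$ in the first case and $p_\star=0$ in the second. By \eqref{eq:conservation}, $\pi_\star(\gamma)$ equals $\gamma+1$ and $\gamma$, respectively, and both are strictly increasing. Finally, $\gamma_s\geq 1$, and for $0<\epsilon<1/2$ we get $\pi_\star(\gamma_s-\epsilon)-\pi_\star(\gamma_s+\epsilon)=1-2\epsilon>0$. \qed

\subsection{Larger groups}

The proof of the main theorem is complete, and the remaining results are additions to it. Note that \eqref{eq:conservation} was derived for every $n$. It allows us to find $\Delta$ without averaging the scrounger's payoff.

\begin{lemma}\label{lem:gain}
In the Foraging game with $n\geq 2$ animals,
\[
    \Delta(p)=1-b\,h(p),\qquad\text{where } h(p)=\frac1n\sum_{i=1}^{n-1}\left(1+p+\dots+p^{i-1}\right).
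\]
\end{lemma}
\begin{proof}
Let $X$ count the scroungers among the other $n-1$ animals. A standard computation \cite{chao} gives
\[
    \bbE\left(\frac1{1+X}\right)=\int_0^1\bbE\left(t^X\right)dt=\int_0^1\bigl(p+(1-p)t\bigr)^{n-1}dt=\frac1n\sum_{i=0}^{n-1}p^i .
\]
A producer receives $1+\gamma-b+b/(1+X)$. Hence, by \eqref{eq:switch} and \eqref{eq:conservation},
\[
    (1-p)\,\Delta(p)=\payoff{1}{p}-\payoff{p}{p}=1-p-\frac bn\sum_{i=1}^{n-1}\left(1-p^i\right).
\]
Dividing this polynomial identity by $1-p$ proves the lemma.
\end{proof}

Lemma~\ref{lem:ESS} applies whenever $\Delta$ is strictly decreasing on $[0,1]$. Indeed, we can take for $p_\star$ the zero of $\Delta$ in $[0,1]$ if there is one. Otherwise we take $p_\star=1$ if $\Delta>0$, and $p_\star=0$ if $\Delta<0$.

\begin{theorem}\label{thm:large}
In the Foraging game with $n\geq 3$ and $0\leq s<1$, every $\gamma\geq 0$ admits a unique ESS. The Reverse-Correlation phenomenon occurs if and only if some $p\in(0,1)$ satisfies
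\begin{equation}\label{eq:criterion}
    \frac{h'(p)}{h(p)^2}<1-s<\frac{1}{h(p)} .
\end{equation}
In particular, it occurs whenever $s<1/(n-1)^2$. For $n=4$, it occurs if and only if $s<5/9$.
\end{theorem}
\begin{proof}
The polynomial $h$ has positive coefficients and degree $n-2\geq 1$, so $h$ and $h'$ are positive on $[0,1]$. Thus $\Delta$ is strictly decreasing and there is a unique ESS, as first shown in \cite[Lemma 5]{VK}. It equals $1$ for $b\leq 1/h(1)$ and $0$ for $b\geq 1/h(0)$. In these two ranges, $\pi_\star=\gamma+p_\star$ has slope $1$. Between them, $(1-s)(1+\gamma)\,h(p_\star)=1$, and implicit differentiation gives the continuous derivative
\[
    \pi_\star'(\gamma)=1-(1-s)\,\frac{h(p_\star)^2}{h'(p_\star)} .
\]
The phenomenon therefore occurs if and only if this derivative is negative at some $\gamma>0$ with $p_\star(\gamma)\in(0,1)$. The right inequality in \eqref{eq:criterion} says that $p=p_\star(\gamma)$ for some $\gamma>0$, and the left one says that the derivative is negative there.

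Since $h(0)=(n-1)/n$ and $h'(0)=(n-2)/n$, at $p=0$ the inequalities \eqref{eq:criterion} read
\[
    1-\frac{1}{(n-1)^2}<1-s<\frac{n}{n-1}.
\]
If $s<1/(n-1)^2$, they hold at $p=0$, and hence for small $p>0$.

For $n=4$, we have $h(p)=(3+2p+p^2)/4$ and $h-h'=(1+p^2)/4>0$. The open intervals $(h'/h^2,\,1/h)$ are thus non-empty, and their endpoints are continuous in $p$, so their union over $p\in(0,1)$ is an interval. The right endpoint has supremum $4/3$. With $y=1+p$, the left endpoint is $8y/(y^2+2)^2$. Its derivative has the sign of $2-3y^2<0$, so its infimum is the value $4/9$ at $y=2$. The union is therefore $(4/9,4/3)$, which contains $1-s$ exactly when $s<5/9$.
\end{proof}

\section{Analysis of the Company game}

For $n=2$, the next theorem and formula \eqref{eq:company_payoff} are due to Vacus and Korman \cite[Theorem 15]{VK}, who obtain the formula by expanding products of the entries of the payoff matrix. We use instead the familiar fact that the expectation of an exponential factors over independent summands.

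\begin{theorem}\label{thm:company}
Consider the Company game \eqref{eq:company}, with success probability $1/2$ and scrounger quality $\gamma/2$. Let $n\geq 2$ and $s\in[1/n,1)$. There is a unique ESS for all $c,\gamma>0$. Moreover, there are $c_0>0$ and $1<\gamma_{\min}<\gamma_{\max}$ such that, for $c=c_0$, the payoff $\pi_\star(\gamma)$ is strictly decreasing on $[\gamma_{\min},\gamma_{\max}]$.
\end{theorem}
\begin{proof}
Put $x=e^{s\gamma}>1$ and $\lambda=(1-s)\gamma/(n-1)>0$. By independence, $\bbE(e^{-2\sigma_i})$ is a product with one factor for each worker. Hence
\[
    \payoff{1}{p}=1-u_1\,v(p)-c,\qquad \payoff{0}{p}=1-u_0\,v(p),
\]
where
\[
    u_1=\frac{1+x^{-2}}{2},\qquad u_0=\frac{1+x^{-1}}{2},\qquad
    v(p)=\left(\frac{1+p\,e^{-2\lambda}+(1-p)\,e^{-\lambda}}{2}\right)^{n-1}.
\]
As $u_0>u_1$ and $v$ is strictly decreasing, $\Delta(p)=(u_0-u_1)\,v(p)-c$ is strictly decreasing. By Lemma~\ref{lem:ESS}, there is a unique ESS.

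Fix $\gamma_0>1$ at which $x>1+\sqrt2$, and let $c=c_0$ be the value of $(u_0-u_1)\,v(1/2)$ at $\gamma_0$. The inequalities $\gamma>1$, $x>1+\sqrt2$ and $\Delta(0)>0>\Delta(1)$ hold at $\gamma_0$, and so on some interval $[\gamma_{\min},\gamma_{\max}]$ around it. On this interval $\Delta(p_\star)=0$, that is, $v(p_\star)=c_0/(u_0-u_1)$. Consequently,
\begin{equation}\label{eq:company_payoff}
    \pi_\star=\payoff{0}{p_\star}=1-\frac{c_0\,u_0}{u_0-u_1}=1-c_0\left(x+2+\frac{2}{x-1}\right).
\end{equation}
The expression in parentheses has derivative $1-2/(x-1)^2>0$ in $x$, and $x$ is strictly increasing in $\gamma$. Thus $\pi_\star$ is strictly decreasing on $[\gamma_{\min},\gamma_{\max}]$.
\end{proof}

\end{document}
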